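# The Additive Divergences of Generalized Mallows Models: an Approximability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Mallows Model (GMM) is a distribution over the rankings of $n$ items, given by a central permutation and a vector of dispersions. The Kullback–Leibler (KL) divergence between two GMMs is known to be computable in polynomial time. This paper classifies all divergences that are additive over products, satisfy the data processing inequality, and are finite when the log-likelihood ratio is bounded. Such a divergence is either a combination of the two KL divergences, or NP-hard to approximate within additive error $n^{2-\varepsilon}$ for every fixed $\varepsilon>0$, even with all dispersions in $[1/2,1]$. This holds for both standard forms of the GMM and for Recursive Inversion Models. For GMMs with dispersions in this range the exponent is optimal, since error $\eta n^2$ is attainable in polynomial time for every fixed $\eta>0$.

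## 1 Introduction

Generalized Mallows Models (Mallows, 1957; Fligner and Verducci, 1986, 1988) are popular largely because one can compute with them. They can be sampled exactly and normalized in closed form. Meilă (2025) added the entropy, the crossentropy and the KL divergence to the list of tractable quantities. She presented this as a step towards carrying the theory of exponential families over to families with a discrete parameter.

In an ordinary exponential family, KL has no computational advantage over its relatives. Each Rényi divergence of finite order other than 1 is obtained from three evaluations of the log-normalizer (Nielsen and Nock, 2011). Does a closed-form normalizer offer the same convenience when one parameter is a permutation?

We answer this for the *additive divergences* of Mu et al. (2021), which are all the mixtures of Rényi divergences. Unless P = NP, the only members of this class that can be approximated within $n^{2-\varepsilon}$ in polynomial time are combinations of the two KL divergences. The hard instances have dispersions in $[1/2,1]$, where every additive divergence is $O(n^2)$. The Chernoff information is equally hard.

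Among earlier results on the complexity of divergences, the closest is that of Feng and Fu (2025). They show that $\chi^\alpha$-divergences between two tractable Ising models can be hard to approximate, because extrapolating the parameters leads into a regime known to be intractable. Here every member of the family is tractable, and the hardness comes from the interaction of two central permutations. On the ranking side, Kemeny aggregation is trivial for two voters and NP-hard for three (Peters, 2026; Madarasi, 2026). Our reductions show that two voters suffice when inversions carry GMM weights. They use two standard devices, which also appear in Peters (2026): blocks of cloned items, and edge objects that choose an endpoint.

Section 2 defines the models and the divergences. Section 3 states the dichotomy and reduces it to the construction of a *test*. Sections 4 and 5 construct tests for the two forms of the GMM. Section 6 gives approximation algorithms, Section 7 contains examples, and Section 8 concludes.

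## 2 Background

### 2.1 Three families of ranking models

A permutation is a list $\pi=[\pi_1,\dots,\pi_n]$, and $e\prec_\pi e'$ means that $e$ precedes $e'$ in $\pi$. All our models have the form $P(\pi)=\exp(-E(\pi))/Z$. The *energy* $E$ counts the inversions of $\pi$ with respect to a central permutation $\sigma$, with *weights* $a\ge0$. The *dispersions* are $\theta=\exp(-a)$.

- In the stagewise model GMM$^s$, studied by Meilă (2025), weights belong to ranks:
$$E(\pi)=\sum_r a_r\,s_r(\pi|\sigma),\qquad s_r(\pi|\sigma)=\#\{r'>r:\pi_{r'}\prec_\sigma\pi_r\}.$$
The law of $\pi_1,\dots,\pi_r$ depends only on $\sigma$ and $a_1,\dots,a_r$.

- In GMM$^v$, weights belong to items:
$$E(\pi)=\sum_{e\prec_\sigma e'}a_e\,1[e'\prec_\pi e].$$
It is sampled by inserting the items one at a time, in the reverse order of $\sigma$. Hence the weights of an initial segment of $\sigma$ do not affect the relative order of the other items.

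- In a Recursive Inversion Model (RIM; Meek and Meilă, 2014), $\sigma$ lists the leaves of a binary tree. An inverted pair pays the weight of its lowest common ancestor. Every GMM$^v$ is a RIM with the same weights.

With a constant weight, each family reduces to the Mallows model, whose energy is a multiple of the inversion distance $d(\pi,\sigma)$. Dispersions are given to algorithms as rationals. A model is *bounded* if they all lie in $[1/2,1]$.

Throughout, $P$ has center $\sigma$, weights $a$ and energy $E$. A second model $Q$ from the same family has center $\tau$, weights $b$ and energy $F$.

### 2.2 Additive divergences

The Rényi divergence is $R_s(P\|Q)=\frac1{s-1}\ln\sum_\pi P^sQ^{1-s}$. Its limits are $R_1=KL$ and $R_\infty=\max\ln(P/Q)$. We put both directions on one axis. With $\kappa(t)=\min(t,1-t)$, let
$$\rho_t(P,Q)=-\frac{1}{\kappa(t)}\ln\sum_\pi P^tQ^{1-t},$$
extended by continuity to $t\in[-\infty,\infty]$. Then $\rho_t=R_t(P\|Q)$ for $t\ge\frac12$, and $\rho_t=R_{1-t}(Q\|P)$ for $t\le\frac12$. The two KL divergences are $\rho_1$ and $\rho_0$.

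An *additive divergence* $D$ assigns a value in $[0,\infty]$ to every pair of probability measures on a Polish space, subject to four conditions. It vanishes on equal pairs, is additive over product pairs, does not increase under measurable maps, and is finite on pairs with bounded log-likelihood ratio.

By Theorem 2 of Mu et al. (2021), for every such $D$ there is a finite Borel measure $\mu$ on $[-\infty,\infty]$ such that
$$D(P\|Q)=\int\rho_t(P,Q)\,d\mu(t)\tag{1}$$
on all pairs with bounded log-likelihood ratio. For bounded models every probability is at least $\exp(-n^2)$, so $0\le\rho_t\le n^2$.

### 2.3 The KL divergence

The tractable side of the dichotomy follows from earlier work. We recall the arguments.

**Proposition 1 (KL is tractable).** *In each of the three families, $KL(P\|Q)$ can be computed to $q$ digits in time polynomial in $q$ and the input size.*

**Proof.** We have $KL(P\|Q)=\mathbb E_P[F-E]+\ln(Z_Q/Z_P)$, and the normalizers have product formulas.

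For GMM$^s$ we follow Meilă (2025). Under $P$, the $\sigma$-ranks of two items $e,e'$ among the items not yet picked form a Markov chain with $O(n^2)$ states. This gives the probabilities $\Pr[\pi_r=e,\ e\prec_\pi e']$, and $\mathbb E_P[F-E]$ is linear in them.

For a RIM, the expectation is linear in the marginals $\Pr[e\prec_\pi e']$, which are tractable (Meilă, Wagner and Meek, 2022). Each node merges the lists of its children along an independent weighted lattice path. Dynamic programming therefore gives the law of an item's position at each of its ancestors. Below their lowest common ancestor the positions of $e$ and $e'$ are independent, and one more merge gives the marginal. $\square$

## 3 A dichotomy for additive divergences

**Theorem 2 (Dichotomy).** *Let $D$ be an additive divergence, with measure $\mu$ as in (1). Fix one of the families GMM$^s$, GMM$^v$, RIM.*

1. *If $\mu$ is carried by $\{0,1\}$, then $D=\mu\{1\}KL(P\|Q)+\mu\{0\}KL(Q\|P)$, a fixed combination of two quantities computable in polynomial time.*
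2. *Otherwise, for every fixed $\varepsilon>0$, it is NP-hard to approximate $D(P\|Q)$ within additive error $n^{2-\varepsilon}$ for bounded models $P,Q$ in the family.*

Part 1 is Proposition 1. In part 2, hardness is under a Turing reduction with two queries, and nothing is assumed about the computability of $\mu$. Since $D=O(n^2)$, part 2 also excludes a fully polynomial randomized approximation scheme, unless NP = RP.

### 3.1 Two estimates

For $t\notin\{0,1\}$ put
$$\alpha=\frac{t}{|\kappa(t)|},\qquad\beta=\frac{1-t}{|\kappa(t)|},$$
with $(\alpha,\beta)=\pm(1,-1)$ at $t=\pm\infty$. Then $\alpha+\beta\ge0$ and $\min(\alpha,\beta)=\operatorname{sgn}\kappa$.

**Proposition 3 (Divergence as a minimum energy).** *For $t\notin\{0,1\}$,*
$$\Big|\rho_t(P,Q)-\operatorname{sgn}\kappa\cdot\min_\pi(\alpha E+\beta F)\Big|\le2(|\alpha|+|\beta|)\ln n!.$$

**Proof.** A sum of $n!$ positive terms is within a factor $n!$ of its largest term. Apply this to $Z_P$, to $Z_Q$ and to $\sum_\pi\exp(-tE-(1-t)F)$, using $\min E=\min F=0$. Infinite $t$ follows by continuity. $\square$

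This estimate is useless near $t=0$ and $t=1$, where the mass of $\mu$ may decay arbitrarily slowly. We will cancel the contribution of those orders by comparing two pairs of models.

**Proposition 4 (A bound for all orders).** *Suppose that a statistic $\varphi(\pi)$ has the same law under $Q$ and $Q'$. Suppose also that under $P$, $Q$ and $Q'$, every $\pi$ has conditional probability at least $e^{-V}$ given $\varphi(\pi)$. Then $|\rho_t(P,Q')-\rho_t(P,Q)|\le V$ for all $t\in[-\infty,\infty]$.*

**Proof.** Let $X,Y$ be two of the three distributions, and let $\bar X,\bar Y$ be the corresponding laws of $\varphi$. Pointwise, $X/Y\le e^V\bar X/\bar Y$. The number $\exp R_s(X\|Y)$ is a power mean of $X/Y$ under $X$, so $R_s(X\|Y)\le R_s(\bar X\|\bar Y)+V$. Data processing gives $R_s(X\|Y)\ge R_s(\bar X\|\bar Y)$. Thus $\rho_t(P,Q)$ and $\rho_t(P,Q')$ both lie between $\rho_t(\bar P,\bar Q)$ and $\rho_t(\bar P,\bar Q)+V$. $\square$

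### 3.2 Tests

Write $\iota(G)$ for the independence number of a graph. We reduce from the question whether $\iota(G_0)\ge k_0$.

Take two disjoint copies of $G_0$ and an isolated vertex $v$. Join all these vertices to a new independent set of $2k_0$ vertices. If the answer is yes, every maximum independent set contains $v$ and avoids the new vertices. If it is no, the new vertices form the only maximum independent set.

Let the resulting graph have $g$ vertices and $m$ edges. Number its vertices $1,\dots,g$ in two ways: in $G$ a new vertex comes last, and in $\bar G$ the vertex $v$ comes last. For either numbering set
$$\chi=\begin{cases}0&\text{if vertex $g$ is in every maximum independent set,}\\1&\text{if it is in none.}\end{cases}$$
Then $\chi(\bar G)=1-\chi(G)$, and finding $\chi=\chi(G)$ is NP-hard. By padding $G_0$ with isolated vertices and raising $k_0$, we may assume that $g$ exceeds any given constant.

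Let $T_g=\{t\in[-\infty,\infty]:|\kappa(t)|\ge1/g\}$. On this set $1\le|\alpha|,|\beta|\le g+1$. Asymptotic notation refers to $g\to\infty$. It is uniform in the graph, in $t\in T_g$ and in the parameter $K$ below.

A *test* for $\mu$ is a construction of the following kind, where $C$ is a constant. Its input is $(G,\bar G)$ and a positive multiple $K$ of an explicit integer that is at most $g^C$. In time polynomial in $g$ and $K$, it outputs a number $U\ge K^2/g^C$ and three energies $E,F,F'$ of the family. These have weights at most $g^C$ and $n$ items, where $K\le n\le g^CK$. They must satisfy two conditions.

**(T1)** There is a statistic $\varphi$ such that each energy varies by at most $3U$ on each level set of $\varphi$. Moreover, $F$ and $F'$ differ only in weights that do not affect the law of $\varphi$.

**(T2)** There are a fixed bounded measurable function $h$ and a fixed set $I$ with $\mu(I\setminus\{0,1\})>0$ such that, for $\mu$-almost all $t\in T_g$,
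$$\Delta(t):=\frac{\operatorname{sgn}\kappa}{U}\Big[\min_\pi(\alpha E+\beta F')-\min_\pi(\alpha E+\beta F)\Big]=h(t)+\chi\,1_I(t)+o(1).$$

**Proposition 5 (Tests imply hardness).** *If a family has a test for $\mu$, then part 2 of Theorem 2 holds for that family.*

**Proof.** Divide all weights by $2g^C$, and put $U_0=U/(2g^C)\ge n^2/(2g^{4C})$. Replace each dispersion by a rational in $[1/2,1]$ within $n^{-3}$ of it, treating equal weights alike. This changes the energies by $O(1/n)$ and yields bounded models $P,Q,Q'$. Choose $K$ polynomial in $g$ and so large that
$$n^{2-\varepsilon}+gn\ln n=o(U_0).\tag{2}$$

Let $\Gamma(t)=[\rho_t(P,Q')-\rho_t(P,Q)]/U_0$. By Proposition 3, $\Gamma=\Delta+o(1)$ on $T_g$. By (T1), Proposition 4 applies with $V=3U_0+\ln n!+1$, so $|\Gamma|\le4$ everywhere.

The sets $\{0<|\kappa|<1/g\}$ decrease to the empty set, so their $\mu$-measure tends to zero. Therefore
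$$\frac{D(P\|Q')-D(P\|Q)}{U_0}-\mu\{0\}\Gamma(0)-\mu\{1\}\Gamma(1)=\int_{t\ne0,1}h\,d\mu+\chi\,\mu(I\setminus\{0,1\})+o(1).$$
By (2), two approximate values of $D$ give the first term up to $o(1)$. Proposition 1 gives $\Gamma(0)$ and $\Gamma(1)$. The four constants that involve $\mu$ are needed only to a fixed precision, so rational approximations of them can be built into the reduction. The identity then determines $\chi$ for all large $g$. $\square$

Since every GMM$^v$ is a RIM, it remains to construct tests for GMM$^s$ and GMM$^v$. Notation introduced in each of the next two sections is local to it.

## 4 A test for the stagewise model

Items are points of the plane with distinct coordinates. The center $\sigma$ orders them from left to right, and $\tau$ from bottom to top. A pair is *discordant* if these orders disagree on it. For a set $Y$, let $\operatorname{disc}(Y)$ be its number of discordant pairs, and let $Y_j$ be the set of its $j$ rightmost points.

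**Proof idea.** Stages of weight zero let a minimizer delete any points it likes. Heavily weighted stages then make it sweep the rest from left to right, paying for discordant pairs. Low *marker* points check how many points were deleted from each group. The last $K$ points picked reveal $\chi$.

### 4.1 The gadget

Let $K$ be a multiple of $g^2$, let $W=g^5$, and let $L=(m+gW)K$. The gadget of $G$ occupies horizontal strips called *levels*, numbered $0,\dots,4g$ from the bottom. From left to right it consists of the following *groups*, each with a *quota*.

1. A ballast group, with $WK$ points on each of the levels $4,8,\dots,4g$, in this order. Its quota is $gWK$.
2. For each edge $\{i,j\}$, a group with $K$ points on level $4i-2$ and $K$ points on level $4j-2$. Its quota is $K$.
3. For $i=1,\dots,g$, a vertex group with $WK$ *high* points on level $4i-1$, followed by $WK$ *low* points on level $4i-3$. Its quota is $WK$.

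Between any two consecutive groups there is a block of $2L$ markers on level 0. Within a level, heights increase from left to right, with one exception. The high points of each vertex group are cut into $W$ consecutive *runs* of $K$ points, and the heights within each run are reversed.

Let $N$ be the number of points. A *selection* is a set of $N-L$ of them, listed from left to right. It is *valid* if it contains all the markers and exactly the quota of each group. Markers occupy the same positions in every valid selection, which we call the *check positions*. The gadgets of $G$ and $\bar G$ have the same size and the same check positions.

Put $S(Y)=\operatorname{disc}(Y)-\operatorname{disc}(Y_K)$. Let $S_*$ and $d_*$ be the minima of $S$ and of $\operatorname{disc}$ over valid selections.

**Proposition 6 (Valid selections).** *For a number $c$ computable in polynomial time,*
$$d_*=c+\tfrac12WK^2\,(g-\iota(G)+o(1)).$$
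*If $Y$ is valid and $S(Y)\le S_*+o(K^2)$, then $\operatorname{disc}(Y_K)=(\chi+o(1))\binom K2$.*

**Proof.** Let $Y$ be valid, with $z_iWK$ low points in vertex group $i$. Its discordant pairs are of four kinds.

- Some pairs involve a marker, or join the ballast to a vertex group. Their number does not depend on $Y$.
- An edge point on level $4i-2$ is discordant with $(g-i+1)WK$ ballast points and $(i-1+z_i)WK$ vertex points. The total is $(g+z_i)WK$.
- There are at most $m^2K^2$ pairs of edge points.
- Suppose that a vertex group retains $u$ high and $l$ low points. Exactly $l$ high points are missing, so the group contains at least $ul+u(K-1-l)/2\ge u(K-1)/2$ discordant pairs. The count equals $u(K-1)/2$ if $ul=0$.

Fix the part of $Y$ in the edge groups. This count gives an affine function $\ell$ with $\operatorname{disc}(Y)\ge\ell(z)$, and equality holds for $z\in\{0,1\}^g$. Moreover,
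$$\ell(z)=c+\tfrac12WK^2\Big[2\sum_{\{i,j\}}\big(p_{ij}z_i+(1-p_{ij})z_j\big)+\sum_i(1-z_i)+o(1)\Big].$$
The first sum is over edges, and $p_{ij}K$ points of the group of $\{i,j\}$ are retained on level $4i-2$.

Let $z$ be the indicator of a vertex set $A$. Up to $o(1)$, the minimum of the bracket over $p$ is $g-|A|$ plus twice the number of edges inside $A$. This integer is minimized exactly by the maximum independent sets, which gives the formula for $d_*$.

Consequently $\ell\ge d_*$ at all corners of the cube, and $\ell\ge d_*+WK^2/4$ at the corners with $z_g=\chi$. Let $w=WK|z_g-(1-\chi)|$, which is affine on the cube. Then
$$\operatorname{disc}(Y)\ge d_*+wK/4.\tag{3}$$

Now suppose that $S(Y)\le S_*+o(K^2)$.

If $\chi=0$, then $w$ counts the high points of the last group. Since $S_*\le d_*$, (3) gives $wK/4\le\binom K2+o(K^2)$, so $w\le3K$. Hence $Y_K$ consists of low points and has no discordant pair.

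If $\chi=1$, then $w$ counts the low points of the last group. By (3), a selection attaining $d_*$ ends with a full run, so $S_*\le d_*-\binom K2$. Then (3) gives $S(Y)\ge S_*+wK/4$, and so $w=o(K)$. The set $Y_K$ contains $K-w$ points of the last run, which are pairwise discordant. $\square$

For any selection $Y$, let $J(Y)$ be the number of discordant pairs whose left point is in a check position. Valid selections have $J=0$.

**Proposition 7 (Markers enforce the quotas).** *If $J(Y)\le k^2$ with $0\le k\le K$, then $Y$ can be made valid by exchanging $O(g^2k)$ points.*

**Proof.** Each marker block retains at least $L\ge K$ points. So a non-marker outside the last group contributes at least $K$ to $J$ if it is in a check position. At most $k$ such points are in check positions.

The last group reaches the check positions only if it retains $WK+u$ points with $u>0$. It then retains at least $u$ high points and at least $u$ low points. Its first $u$ points are high and lie in check positions, so $u^2\le k^2$.

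Thus at most $2k$ check positions hold non-markers. There are as many markers as check positions, so at most $2k$ markers are deleted or lie in other positions. If the $i$-th marker occupies the $i'$-th check position, it follows that $|i-i'|\le2k$.

Since $2L>6k+2$, every block contains a marker that is in a check position and has at least $2k$ members of its block on each side. This marker is within $2k$ of its valid position. Hence the number of non-markers of $Y$ to the left of each block is within $4k$ of its valid value. The same holds for the total number of non-markers. Every group is therefore within $8k$ of its quota, and there are $O(g^2)$ groups. $\square$

### 4.2 The energies

Put the gadget of $G$ in the upper right quadrant. In the other three quadrants put copies of the gadget of $\bar G$, reflected there through the coordinate axes. Thus $n=4N$.

Divide the stages into five consecutive phases, of lengths
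$$2N,\quad N,\quad L,\quad N-L-K,\quad K.$$
Identify the last $N-L$ stages with the positions of a selection. All check positions then fall in phase 4.

Write $x_r=s_r(\pi|\sigma)$ and $y_r=s_r(\pi|\tau)$. These count the remaining points to the left of $\pi_r$ and below $\pi_r$. With $\gamma=g^{-3}$ and $U=\gamma\binom K2$, define
$$E=B\sum_{\text{phases }1,4}x_r+\gamma\sum_{\text{phase }5}x_r,\qquad F=B\sum_{\text{phase }2}y_r+B\sum_{\text{check}}y_r+\sum_{\text{phase }4}y_r,$$
$$F'=F+\gamma\sum_{\text{phase }5}y_r.$$
Here $B=(n/(\xi K))^4$, and $1/\xi$ is a sufficiently large fixed power of $g$. Let $H(\pi)$ be the total of the three sums that are multiplied by $B$.

**Proposition 8 (From permutations to selections).** *If $H(\pi)\le\xi^4K^2$, then some valid selection $Y$ of the upper right gadget satisfies*
$$\sum_{\text{phase }4}y_r=S(Y)+o(K^2),\qquad\operatorname{disc}\{\pi_{n-K+1},\dots,\pi_n\}=\operatorname{disc}(Y_K)+o(K^2).$$

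**Proof.** Let $k=\xi^2K$. The notation $O^*$ hides powers of $g$ that do not depend on $\xi$.

Consider any $j$ consecutive stages. If they leave behind $u$ of the $j$ leftmost points available at their start, then they pick $u$ points to the right of these. Hence $\sum x_r\ge u^2$ over these stages.

Phase 1 therefore leaves at most $k$ points of the left half-plane, and picks at most $k$ points of the right half-plane. Suppose that phase 2 picks $u$ upper right points. It then leaves at least $u-k$ lower right points, so $u(u-k)\le k^2$ and $u\le2k$. After phase 2, at most $3k$ of the $N$ remaining points lie outside the upper right gadget.

Among the last $N-L$ items, replace those outside this gadget by unused points of the gadget. Call the resulting selection $Y'$. Apply the observation above to the initial segments of phase 4. For each $K\le j\le N-L$, the last $j$ items of $\pi$ differ from $Y'_j$ by at most $4k$ exchanges.

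If $r'>r$ and $\pi_{r'}$ is to the right of $\pi_r$, then $y_r$ counts this pair exactly when it is discordant. Over phase 4, at most $k^2$ pairs are not of this kind. So for an interval of phase 4 that starts with $j$ items left and ends with $j'$ items left,
$$\sum y_r=\operatorname{disc}(Y'_j)-\operatorname{disc}(Y'_{j'})+O(kn).$$
Both claimed identities thus hold for $Y'$ with error $O^*(\xi^2K^2)$. Summing over the blocks of check positions also gives $J(Y')=O^*(\xi^2K^2)$.

By Proposition 7, exchanging $O^*(\xi K)$ points makes $Y'$ valid. This adds an error $O^*(\xi K^2)$, which is $o(K^2)$ by the choice of $\xi$. $\square$

**Proposition 9 (Test for GMM$^s$).** *These energies form a test for every $\mu$ that is not carried by $\{0,1\}$.*

**Proof.** Condition (T1) holds with $\varphi=(\pi_1,\dots,\pi_{n-K})$.

For (T2), fix $t\in T_g$. Both $\alpha E+\beta F$ and $\alpha E+\beta F'$ consist of a common function $M(\varphi)$ and of phase 5 terms. The latter are $O(gU)=o(K^2)$.

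At most one of $\alpha,\beta$ is negative. If $\alpha<0$, reflect the plane in the vertical axis, which replaces $x_r$ by $n-r-x_r$. If $\beta<0$, reflect it in the horizontal axis. In the new plane, $M$ has coefficients $|\alpha|$ and $|\beta|$, up to an additive constant that we drop. The upper right quadrant holds a gadget in its original orientation. It is that of $G$ if we did not reflect, and that of $\bar G$ if we did.

Consider the permutation that removes the left half from left to right, and then the lower right gadget from bottom to top. Let it next remove the complement of a valid selection attaining $S_*$, and finally sweep that selection. It has $M=|\beta|S_*$. So a minimizer of either objective satisfies
$$BH(\pi)+|\beta|\sum_{\text{phase }4}y_r\le|\beta|S_*+o(K^2).$$
It follows that $H(\pi)\le(g+2)n^2/B\le\xi^4K^2$, and that $\sum_{\text{phase }4}y_r\le S_*+o(K^2)$.

Propositions 8 and 6 now determine the number of discordant pairs among the last $K$ items. A reflection exchanges concordant and discordant pairs, and $\chi(\bar G)=1-\chi(G)$. So in every case this number is $(\chi+o(1))\binom K2$ in the original plane.

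Return to the original plane and minimize over phase 5, with $\varphi$ fixed. For $F$ the minimum is $\min(\alpha,0)U$. For $F'$, a concordant pair costs $0$ or $\gamma(\alpha+\beta)\ge0$, and a discordant pair costs $\gamma\alpha$ or $\gamma\beta$. Sorting by one of $\sigma,\tau$ attains the smaller cost for all pairs at once. The minimum is thus $\gamma\operatorname{sgn}\kappa$ times the number of discordant pairs.

This number has the asymptotic value above both at a minimizer of $M$ and at a minimizer of $\alpha E+\beta F'$. Hence $\Delta(t)=\chi-1[t<0]+o(1)$, which is (T2) with $I=[-\infty,\infty]$. $\square$

## 5 A test for the itemwise model

**Proof idea.** The model $Q$ holds a *scaffold* of items in a fixed order. The weights of $P$ make each of the other items feel a prescribed potential along the scaffold. These potentials encode the graph, and a very light *probe* reads off $\chi$.

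### 5.1 Clusters

A *cluster* $A$ of mass $\nu_A$ is a set of $\nu_AK$ items with common weights $a_A,b_A$. Its items are consecutive, and in the same order, in both $\sigma$ and $\tau$. For an order $\omega$ of the clusters let
$$\bar E(\omega)=\sum_{A\prec_\sigma A'}a_A\nu_A\nu_{A'}\,1[A'\prec_\omega A],$$
and define $\bar F,\bar F'$ in the same way. For all real $\alpha,\beta$,
$$\min_\pi(\alpha E+\beta F)=K^2\min_\omega(\alpha\bar E+\beta\bar F)+\sum_A\min(0,\alpha a_A+\beta b_A)\binom{\nu_AK}2.\tag{4}$$
To see this, choose an independent uniform representative of each cluster, and let $\omega$ be their order in $\pi$. The pairs from different clusters contribute $K^2$ times the expectation of $\alpha\bar E+\beta\bar F$. This gives the lower bound. Keeping each cluster contiguous, and either sorted or reversed, attains it.

### 5.2 Prescribing the potentials

Let $W=g^7$, $\bar V=g^6W$ and $k=m+g$. There are $k$ *movable* clusters $X_1,\dots,X_k$, in this order in $\sigma$, with masses $\nu_j$ and weights $a_j$. The first $m$ stand for the edges and have mass 1. The cluster $X_{m+i}$ stands for vertex $i$ and has mass $W$. Set $a_j=2j$ for $j<k$. The integer $a_k\ge2k$ is chosen below.

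Define potentials on the *slots* $u=0,\dots,6g$ by
$$V_j(6i-3)=2jW(g-i)\quad\text{if $i$ is an endpoint of edge $j$},$$
$$V_{m+i}(6i-5)=0,\qquad V_{m+i}(6i-1)=W.$$
These slots are *allowed* for the cluster in question. All other values of the potentials equal $\bar V$.

Slots $u-1$ and $u$ are separated by *wall* $u$. For $1\le j\le k$ put
$$M_j=\frac{2\bar Vj(2k-j)}{a_j},\qquad L_{j,u}=a_jM_j-\frac{V_j(u)-V_j(u-1)}{\nu_j}.$$
Also put $M_0=2k\bar V$, $M_{k+1}=0$, $L_{0,u}=0$ and $L_{k+1,u}=L_{k,u}$.

The sequence $M_j$ is strictly decreasing. The product $a_jM_j$ grows by at least $2\bar V$ at each step, so $L_{j,u}$ is nondecreasing in $j$. No $L_{j,u}$ depends on $a_k$.

Wall $u$ is the list of clusters $C_{k,u},C_{k-1,u},\dots,C_{0,u}$. The cluster $C_{j,u}$ has
$$\text{mass }M_j-M_{j+1},\qquad\text{$P$-weight }\frac{L_{j+1,u}-L_{j,u}}{M_j-M_{j+1}}.$$
In $\sigma$ it follows $X_1,\dots,X_j$ and precedes the other movable clusters.

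Move $X_j$ through wall $u$, from front to back. The energy $\bar E$ first rises by $\nu_ja_jM_j$ and then falls by $\nu_jL_{j,u}$. The net change is $V_j(u)-V_j(u-1)$. So when the walls are in order, the interaction of $X_j$ with them is, up to a constant,
$$V_j(u)\ \text{ in slot }u,\qquad\text{at least }\min\{V_j(u-1),V_j(u)\}\ \text{ inside wall }u.\tag{5}$$

We add three more clusters. A heavy cluster $H$ is first in $\sigma$. The probe $Y$ and its companion $Y'$ are last in $\sigma$, in this order. Their parameters are
$$\nu_Y=\nu_{Y'}=\frac1{a_kW},\qquad a_Y=\frac{\lambda}{\nu_Y^2},\qquad a_{Y'}=a_H=0,$$
where $\lambda=0$ if $\mu((0,1))>0$, and $\lambda=1$ otherwise.

Choose $a_k$, a power of $g$, so large that
$$\sum_{A\ne X_k,Y}a_A\nu_A\le a_kW/g^2.\tag{6}$$
This is possible because the left side does not depend on $a_k$. Then choose $\nu_H$, also a power of $g$, to be at least $g^2$ times the total mass of the other clusters.

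The *scaffold* is the list of walls $1,\dots,6g$, with $Y',H$ inserted in this order in slot $6g-3$. Let $\bar E_0$ be $\bar E$ without the terms that involve $Y$.

**Proposition 10 (Minimizers along the scaffold).** *Consider the orders of the clusters other than $Y$ in which the scaffold appears as listed. The minimum of $\bar E_0$ over them is $c+W(g-\iota(G)+o(1))$, with $c$ computable in polynomial time. In every such order within $W/2$ of the minimum, $X_k$ precedes $Y'$ and $H$ if $\chi=0$, and follows both if $\chi=1$.*

**Proof.** Pairs within the scaffold contribute a constant. The movable clusters do not interact with $H$, and by (6) their pairs with $Y'$ contribute at most 2. What remains are the potentials (5) and the nonnegative interactions between movable clusters.

If all movable clusters are in allowed slots, these terms total $O(g^5W)=o(\bar V)$. We may therefore assume that every potential is below $\bar V$. By (5), each $X_j$ then lies in an allowed slot or in an adjacent wall, and pays at least the value of that slot. Allowed slots are odd, so clusters assigned to different slots are ordered as their slots are.

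Let $z_i=1$ if vertex $i$ is assigned to slot $6i-5$, and $z_i=0$ otherwise. The vertex clusters appear in their $\sigma$-order, so their mutual pairs cost nothing.

Suppose that edge $j$ is assigned to slot $6i-3$, and write $i=i(j)$. It pays $2jW(i-1+z_i)$ for the vertex clusters that precede it. Together with $V_j(6i-3)$, this makes $2jW(g-1+z_i)$. Pairs of edge clusters cost at most $2m^3=o(W)$ in total. Hence
$$\bar E_0\ge c+W\Phi,\qquad\Phi=\sum_{j\le m}2j\,z_{i(j)}+\sum_i(1-z_i),$$
with equality up to $o(W)$ when all movable clusters lie in their slots.

With the best choice of endpoints, each edge inside $\{i:z_i=1\}$ adds at least 2 to $\Phi$, and the other edges add nothing. So the integer $\Phi$ has minimum $g-\iota(G)$, attained only when $z$ indicates a maximum independent set. An order within $W/2$ of the minimum minimizes $\Phi$, and therefore has $z_g=1-\chi$. $\square$

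### 5.3 Reading the answer

The center $\tau$ lists $Y$ first, then the movable clusters, and then the scaffold. The scaffold appears as listed if $\lambda=0$, and reversed if $\lambda=1$.

In $F$, each scaffold cluster has weight $B=(\max\bar E/\nu_{\min})^2$, where $\nu_{\min}$ is the smallest mass. All other weights are zero. The energy $F'$ differs from $F$ only in that $b_Y=1/(\nu_Y\nu_H)$.

Let $K$ be a multiple of $a_kW$, so that all cluster sizes are integers, and let $U=K^2$. All masses and weights are polynomially bounded in $g$.

**Proposition 11 (Test for GMM$^v$).** *These energies form a test for every $\mu$ that is not carried by $\{0,1\}$.*

**Proof.** No term of $\bar F$ involves $Y$. By (6) and the choice of $\nu_H$, the terms of $\bar E$ and of $\bar F'$ that involve $Y$ are, respectively,
$$1[Y\prec X_k]+\lambda\,1[Y'\prec Y]+O(g^{-2}),\qquad 1[H\prec Y]+O(g^{-2}).\tag{7}$$

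Let $\varphi$ be the order of the items outside $Y$. Pairs inside $Y$ contribute at most $K^2/2$ to $E$, and at most $K^2/g^2$ to $F'$. Together with (7), this bounds the variation of each energy on a level set by $3U$. Since $Y$ is an initial segment of $\tau$, (T1) holds.

For $1\le|\alpha|,|\beta|\le g+1$ define
$$\delta(\alpha,\beta)=\min_\omega(\alpha\bar E+\beta\bar F')-\min_\omega(\alpha\bar E+\beta\bar F).$$
By (4), $\Delta(t)=\operatorname{sgn}\kappa\cdot\delta(\alpha,\beta)+o(1)$. We omit $o(1)$ terms from now on.

One inverted pair of scaffold clusters changes $\bar F$ by at least $(\max\bar E)^2$. This outweighs all other terms, because $\max\bar E\ge W$. So every minimizer has the scaffold in $\tau$-order if $\beta>0$, and in the opposite order if $\beta<0$.

Suppose that $\alpha>0$ and that this forced order is the listed one. The probe contributes $O(g)=o(W)$, so Proposition 10 applies to the minimizers of both objectives, and to those of $\bar E_0$. Each minimum is therefore a common constant plus the least cost of placing $Y$. By (7), the four positions of $Y$ have the following costs, from first to last.

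| Order of the three clusters | Costs under $F$ | Costs under $F'$ |
|---|---|---|
| $X_k,Y',H$ (when $\chi=0$) | $\alpha,\ 0,\ \lambda\alpha,\ \lambda\alpha$ | $\alpha,\ 0,\ \lambda\alpha,\ \lambda\alpha+\beta$ |
| $Y',H,X_k$ (when $\chi=1$) | $\alpha,\ (1+\lambda)\alpha,\ (1+\lambda)\alpha,\ \lambda\alpha$ | $\alpha,\ (1+\lambda)\alpha,\ (1+\lambda)\alpha+\beta,\ \lambda\alpha+\beta$ |

*Case $\lambda=0$.* For $0<t<1$ the table applies, and gives $\delta=\chi\min(\alpha,\beta)=\chi$.

For $t<0$, (7) shows that it is optimal to place $Y$ first, whatever the order of the other clusters. Hence $\delta=0$. For $t>1$ it is likewise optimal to place $Y$ last, and $\delta=\beta=-1$.

Thus $\Delta(t)=1[t>1]+\chi\,1_{(0,1)}(t)$, which is (T2) with $I=(0,1)$.

*Case $\lambda=1$.* The interval $(0,1)$ has measure zero and can be ignored. For $t>1$ we have $\beta=-1$ and $\alpha\ge1$. The table applies, and gives $\delta=-\chi$.

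For $t<0$ we have $\alpha=-1$ and $\beta\ge1$. Reversing $\omega$ replaces each energy by its maximum minus itself, and $\max\bar F'-\max\bar F=1+O(g^{-2})$. Therefore $\delta(-1,\beta)=\beta+\delta(1,-\beta)$. The table gives $\delta(1,-\beta)=1-\beta-\chi$, so $\delta(-1,\beta)=1-\chi$.

Thus $\Delta(t)=\chi-1[t<0]$ outside $[0,1]$. This is (T2), with $I$ the complement of $[0,1]$. $\square$

Propositions 5, 9 and 11 complete the proof of Theorem 2.

## 6 What can be approximated

The next result shows that the exponent in Theorem 2 is optimal for both GMM families. It is in the spirit of the schemes for dense arrangement problems of Arora, Frieze and Kaplan (2002).

**Proposition 12 (Error $\eta n^2$).** *Fix an additive divergence $D$ and $\eta>0$. For two bounded models in GMM$^s$, or two in GMM$^v$, the value $D(P\|Q)$ can be approximated within $\eta n^2$ in deterministic polynomial time.*

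**Proof.** For $n$ below a constant, $D$ is continuous on a compact parameter set and can be tabulated. So let $n$ be large.

Proposition 1 handles the atoms of $\mu$ at 0 and 1. Since $0\le\rho_t\le n^2$, we may discard punctured neighborhoods of these points that have measure below $\eta/4$. On the remaining orders, $(\alpha,\beta)$ is bounded and Proposition 3 has error $O(n\ln n)$. The function $\min(\alpha E+\beta F)/n^2$ is Lipschitz in $(\alpha,\beta)$, with an absolute constant. It therefore suffices to approximate it at finitely many fixed rational pairs.

Cut each of $\sigma$ and $\tau$ into $q$ nearly equal intervals. Drop from $E$ the pairs inside a $\sigma$-interval, and from $F$ the pairs inside a $\tau$-interval. For GMM$^v$, also round the weights to multiples of $1/q$. The energies change by $O(n^2/q)$.

The *type* of an item consists of its two intervals and, for GMM$^v$, its two rounded weights. Charge each pair to the stage at which its first member is picked. The cost of a stage then depends only on the type picked and on the number of remaining items of each type. So the minimum is a shortest path problem with $n^{O(q^4)}$ states. Take $q$ to be a large constant. $\square$

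Varying dispersions are essential to the hardness. This follows from Theorem 1.1 of Greaves and Zhu (2026), which we now state.

Let $n\ge3$ and $p_{ij}=1-p_{ji}\in(0,1)$. Consider the chain that picks a uniform pair of adjacent positions and orders their items $i,j$ as $[i,j]$ with probability $p_{ij}$. It is reversible for the law proportional to $\prod_{r<r'}p_{\pi_r\pi_{r'}}$. Its spectral gap is at least
$$\frac{1-2m_p\cos(\pi/n)}{n-1},\qquad m_p^2=\max_{i<j<k}\,(p_{ij}p_{jk}p_{ki}+p_{kj}p_{ji}p_{ik}).$$

**Proposition 13 (Constant dispersions).** *Fix a rational $t\ne0,1$. For two bounded Mallows models, $\rho_t(P,Q)$ can be approximated within additive error $\eta$, with probability $3/4$, in time polynomial in $1/\eta$ and the input size.*

**Proof.** We may reverse either center, and exchange the two. The task then becomes to estimate $\sum_\pi\exp(-A\,d(\pi,\sigma)-A'd(\pi,\tau))$, where $A\ge A'\ge0$ are bounded.

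Number the items by $\sigma$. The summand is proportional to the stationary law above, with $u_{ij}:=2p_{ij}-1=\tanh\frac{A\pm A'}2\ge0$ for $i<j$. The plus sign is used when $i\prec_\tau j$.

For $i<j<k$, transitivity of $\tau$ gives $u_{ik}\ge\min(u_{ij},u_{jk})$. Hence
$$p_{ij}p_{jk}p_{ki}+p_{kj}p_{ji}p_{ik}=\tfrac14\big(1+u_{ij}u_{jk}-u_{ik}(u_{ij}+u_{jk})\big)\le\tfrac14.$$
So the gap is $\Omega(n^{-3})$. All probabilities are at least $\exp(-O(n^2))$, and the lazy chain mixes in polynomial time.

The same holds for the coefficients $(sA,sA')$ with $0\le s\le1$. As in Jerrum and Sinclair (1993), raise $s$ from 0 to 1 in steps of $n^{-2}$. At $s=0$ the sum is $n!$. Each ratio of consecutive sums is the expectation of a variable bounded between positive constants. Estimating each ratio to relative error $O(\eta/n^2)$ gives the result. $\square$

## 7 Examples and consequences

**Example 1 (Single orders).** Taking $\mu$ to be a point mass shows that every Rényi divergence of order $s\in(0,\infty]\setminus\{1\}$ is hard in the sense of Theorem 2. For $s<\frac12$, use $R_s=\frac{s}{1-s}\rho_s$.

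The orders $\frac12$, $2$ and $\infty$ correspond to the Bhattacharyya coefficient $\sum\sqrt{PQ}$, the $\chi^2$-divergence and the largest likelihood ratio. Each of these is NP-hard to approximate within a factor $\exp(n^{2-\varepsilon})$. In particular, two GMMs have closed-form normalizers, while the normalizer of their geometric mean is inapproximable.

**Example 2 (Dispersions close to 1).** Fix a rational $0<c<1$. In the proof of Proposition 5, divide the weights by a further factor $\lceil n^c\rceil$. Then $U_0\ge n^{2-c}/g^{O(1)}$, which still dominates $gn\ln n$ for a suitable $K$. So part 2 of Theorem 2 holds with all dispersions in $[1-n^{-c},1]$, for additive error $n^{2-c-\varepsilon}$.

The Chernoff information $\mathrm{Ch}(P,Q)=\max_{0\le t\le1}\big(-\ln\sum P^tQ^{1-t}\big)$ is the best error exponent in Bayesian testing of $P$ against $Q$. It is not additive, but the same constructions apply to it.

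**Corollary 14 (Chernoff information).** *In each of the three families, and for every fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{Ch}(P,Q)$ within $n^{2-\varepsilon}$ for bounded models.*

**Proof.** Scale and round as in Proposition 5. By the proof of Proposition 3, for a large enough $K$ such an approximation gives
$$\Psi=\max_{0\le t\le1}\min_\pi\,(tE+(1-t)F)$$
up to $o(K^2)$.

In Section 4, some permutation has $E=0$ and $F=S_*$, so $\Psi\le S_*$. At $t=K^2/n^2$, a minimizer has $tBH(\pi)\le n^2$, and hence $H(\pi)\le\xi^4K^2$. Proposition 8 then gives $\Psi\ge S_*-O(K^2)$. Thus $\Psi=d_*+O(K^2)$, which determines $\iota(G)$ by Proposition 6.

In Section 5 take $\lambda=0$, and let $\bar E_*$ be the minimum of $\bar E$ with the scaffold as listed. By (4), $\Psi\le K^2\bar E_*$. At $t=1-1/\max\bar E$, any other order of the scaffold costs at least $\max\bar E$. So $\Psi\ge K^2(\bar E_*-1)$. By (7) and Proposition 10, $\Psi$ again determines $\iota(G)$. $\square$

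## 8 Discussion

The KL divergence is an expectation under one of the two models, and pairwise information suffices to evaluate it. Every other additive divergence depends on the geometric mixtures $P^tQ^{1-t}$. In an ordinary exponential family these mixtures stay in the family. For GMMs with different centers they generally leave it, and Sections 4 and 5 show that they can encode an NP-hard problem. Among additive divergences, the tractability result of Meilă (2025) therefore cannot be extended unless P = NP.

Three questions are not settled here. The hard instances have non-monotone dispersions, and we do not know whether monotone ones behave as in Proposition 13. Theorem 2 does not exclude approximation within a constant factor. Finally, the classification does not cover non-additive divergences such as the total variation distance.
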